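# Consistency of $K$-sample partition tests for right-censored data: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gorfine, Schlesinger and Hsu introduced sample-space partition tests for right-censored data, together with a consistency theorem. Their argument addresses the claim that, under an alternative, the test statistic eventually exceeds its null quantiles. This note gives a short proof of that claim. It covers continuous and discrete failure times and both summary statistics, and it uses neither densities nor a chi-squared approximation. The theorem as worded concerns a particular imputation–permutation scheme, and in that form it is false: we give alternatives that satisfy its hypotheses and against which the power tends to zero. Imputing every subject restores consistency, provided that no group is asymptotically negligible.

**Keywords:** Consistent test; Imputation; Kaplan–Meier estimator; Permutation test; Right censoring; Sample-space partition.

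## 1. Introduction

When hazard functions cross, the logrank test can miss a large difference between survival distributions. This motivates omnibus tests, whose power should tend to one against every fixed difference that the censoring leaves observable.

For uncensored data, Heller et al. (2013) proposed summing the statistics of $2\times2$ tables, one for each ordered pair of observations. They argued consistency by finding order $n^2$ tables whose statistics are of order $n$, and we keep this counting idea. Pan et al. (2018) showed that the related ball divergence separates distinct distributions, and Banerjee and Ghosh (2022) proved consistency of a permutation test based on it.

Gorfine, Schlesinger and Hsu (2019), henceforth GSH, extended the tables to censored data by using Kaplan–Meier (KM) estimators. They calibrated the test by an imputation–permutation method of Wang et al. (2010). Theirs is the only consistency argument for this test that we know of. It is written for the Pearson statistic and continuous densities. It builds a ball and an annulus around a point where the densities differ, and controls the null quantile through a $\chi^2_1$ approximation to each table. It does not examine the permutation distribution under the alternative.

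The proof given here rests on two observations. First, an elementary inequality bounds the statistic of every table from both sides. Second, if a difference of distribution functions first reaches a given level at time $y$, then *every* short interval ending at $y$ separates the two distributions.

The literal statement of GSH cannot be proved, because it is false (Section 3). We prove the null-quantile statement that their proof sets out to establish, against all the alternatives in their theorem. A separate step, which has no counterpart in GSH, gives consistency of the permutation test after one change in the imputation.

## 2. Consistency of the partition tests

### 2.1 Setting and Notation

There are $K$ independent random samples, of sizes $n_k\to\infty$, with $n=\sum_k n_k$ and $n_k/n\to\pi_k$. A subject with label $Y=k$ has a failure time $X>0$ with distribution $F_k$, and an independent censoring time $C$ whose law may depend on $k$. We observe $T=\min(X,C)$ and $\Delta=I(X\le C)$. The same symbol denotes a distribution function and its measure.

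As in Section 2.1 of GSH, the $F_k$ share a sample space. We take this to mean that an interval or point that is null for one $F_k$ is null for all.

### 2.2 The Test Statistic

Let $\widetilde F_k$ be the KM estimator in group $k$. Put $\gamma_k=\infty$ if $\widetilde F_k$ reaches 1. Otherwise let $\gamma_k$ be the last observed failure time in the group, or 0 if there is none. This is the range used by GSH, with the usual convention that a censoring tied with a failure counts as the later of the two.

For observed failures $i\ne j$, let $B_{ij}$ be the closed interval with centre $T_i$ and one endpoint $T_j$. Group $l$ *enters* if $\gamma_l\ge\max B_{ij}$. A table is formed if group $Y_i$ and at least one other group enter. An entering group $l$ adds $n_l\widetilde F_l(B_{ij})$ to row 1 and $n_l\{1-\widetilde F_l(B_{ij})\}$ to row 2. It does so in column 1 if $l=Y_i$, and in column 2 otherwise.

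Subjects $i$ and $j$ are then removed from row 1, where we understand $j$ to be removed only if its group has entered. The resulting entries $A_{rs}$ are non-negative, since each failure in group $l$ has KM mass at least $1/n_l$. With $\bar A_{rs}=A_{r\cdot}A_{\cdot s}/A_{\cdot\cdot}$, the summary $S$ of the table is either

$$
S_P=\sum_{r,s}\frac{(A_{rs}-\bar A_{rs})^2}{\bar A_{rs}}
\qquad\text{or}\qquad
S_{LR}=2\sum_{r,s}A_{rs}\log\frac{A_{rs}}{\bar A_{rs}},
$$

and is zero if a margin vanishes. The statistic $Q$ is the average of $S$ over the $N\le n^2$ tables, with $Q=0$ if $N=0$.

### 2.3 The Permutation Procedure

Each subject is given a *completed time* $\widetilde X_i$. It equals $T_i$ if $\Delta_i=1$. Otherwise it is drawn from the pooled KM estimator, conditioned to exceed $T_i$. We put any leftover KM mass at $\infty$. GSH put it just after the last failure and mark it as censored, which gives the same statistic.

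The labels are then permuted at random. A censoring time $\widetilde C_i$ is drawn from the KM estimator of the censoring law of the subject's new group, with leftover mass at that group's largest censored time. If the group has no censored observation, we take $\widetilde C_i=\infty$. The *imputed record* is $(\min(\widetilde X_i,\widetilde C_i),\,I(\widetilde X_i\le\widetilde C_i))$, an infinite time never counting as a failure. There are two ways to use it:

- In the **GSH scheme**, only subjects whose label has changed receive the imputed record. The others keep $(T_i,\Delta_i)$.
- In the **full scheme**, every subject receives the imputed record. This is close to another method of Wang et al. (2010), which permutes the imputed survival times.

Write $Q^p$ for the statistic of one replicate. The $p$-value is the proportion of replicates with $Q^p\ge Q$. The numbers of imputations and permutations are arbitrary.

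**Theorem.** *Let the $F_k$ be all continuous or all discrete, and let $S$ be $S_P$ or $S_{LR}$. Suppose that $F_g(x_0)\ne F_m(x_0)$ for some groups $g,m$ and some $x_0$, where $\pi_l>0$ and $\operatorname{pr}(C>x_0\mid Y=l)>0$ for $l=g,m$. Then $\operatorname{pr}(Q>\lambda n)\to1$ for some $\lambda>0$. Moreover, for every $\alpha\in(0,1)$:*

*(a) $\operatorname{pr}(Q>q_{1-\alpha})\to1$, where $q_{1-\alpha}$ is the $1-\alpha$ quantile of $Q$, at the same sample sizes, under any fixed null model with arbitrary censoring laws.*

*(b) If all $\pi_k>0$, the power at nominal level $\alpha$ of the permutation test with the full scheme tends to 1.*

All proofs are in the Supplementary Materials.

## 3. A counterexample for the original scheme

Take two groups of equal size. In both, $C$ equals 3 or 14, each with probability $1/2$. Let $X=Z+hU$, where $U$ is uniform on $(0,1)$ and independent of $Z$. The choice $h=0$ gives a discrete example, and $h=1$ a continuous one. With $q=(1-3\varepsilon)/2$, the law of $Z$ is as follows.

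| $Z$ | 1 | 4 | 12 | 15 |
|---|---|---|---|---|
| Group 1 | $2\varepsilon$ | $\varepsilon$ | $q$ | $q$ |
| Group 2 | $\varepsilon$ | $2\varepsilon$ | $q$ | $q$ |

The sample spaces coincide, and the hypotheses of the theorem of GSH hold with $x_0=2$.

**Proposition.** *For every sufficiently small fixed $\varepsilon>0$, for $h\in\{0,1\}$ and for either summary statistic, the $p$-value of the GSH scheme tends to 1 in probability. Hence the power tends to 0.*

The groups differ only at early times, which few tables detect, so $Q/n$ is at most of order $\varepsilon^3$. However, they have different proportions censored at time 3. Imputing only the relabelled subjects transfers this difference to the late failures, where a fixed fraction of the tables detects it. As a result, $Q^p/n$ is at least of order $\varepsilon^2$.

## 4. Discussion and Conclusions

Consistency requires only that $Q$ grow linearly and that the critical value grow more slowly. A limiting null distribution is therefore unnecessary, and the first-passage argument makes densities unnecessary too.

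The common sample space is used only in the first paragraph of Step 3 below. It can be replaced by the assumption that failures at or after $x_0$ are observed with positive probability in groups $g$ and $m$. Some such condition is needed: when $K=2$ and one group has no observed failure, no table is formed.

The counterexample is asymptotic, and does not contradict the simulations of GSH. The extra condition in (b) is automatic for $K=2$, and we have not removed it for larger $K$. Like the theorem of GSH, part (b) concerns power only. We make no claim about the size of either permutation test.

## Supplementary Materials

### Proof of linear growth and of part (a)

We use one published fact about the KM estimator.

**(KM1)** For arbitrary failure and censoring laws, $\sup_t|\widetilde F_k(t)-F_k(t)|\to0$ in probability, where $t$ ranges up to the largest observation in group $k$ (Wang, 1987).

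All $o_P$ terms below are uniform over the tables concerned.

**Step 1: a single table.** Let $u=A_{11}/A_{\cdot1}$, $v=A_{12}/A_{\cdot2}$ and $w=A_{1\cdot}/A_{\cdot\cdot}$. Each difference $A_{rs}-\bar A_{rs}$ equals $\pm e$, where $e=A_{\cdot1}(u-w)$. For both statistics,

$$
16e^2/n\;\le\; S\;\le\; 2n\,|u-v|. \tag{1}
$$

Indeed, $S\ge(\sum|A_{rs}-\bar A_{rs}|)^2/A_{\cdot\cdot}$, by the Cauchy–Schwarz inequality for $S_P$ and by Pinsker's inequality for $S_{LR}$. In the other direction, $\log x\le x-1$ gives $S_{LR}\le2S_P$, and the determinant formula for $S_P$ factors as

$$
S_P=A_{\cdot\cdot}\,(u-v)\Big(\frac{A_{11}}{A_{1\cdot}}-\frac{A_{21}}{A_{2\cdot}}\Big)\le n|u-v|.
$$

If a row is empty, then $S=e=0$ and (1) is trivial.

**Step 2: curves that agree.** Suppose that each $\widetilde F_k$ is within $\delta$ of a common distribution function $H$, up to the last failure in group $k$. The same then holds up to $\gamma_k$, because a curve is used beyond its last failure only if it has reached 1. So in every table, $u$ and $v$ are within $2\delta+O(1/\min_k n_k)$ of $H(B_{ij})$. By (1),

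$$
Q/n\le8\delta+O(1/\min_k n_k). \tag{2}
$$

Under a null model, (KM1) gives $\delta=o_P(1)$. Hence $q_{1-\alpha}=o(n)$.

**Step 3: curves that differ.** Let $\nu_l(dt)=\operatorname{pr}(C\ge t\mid Y=l)\,F_l(dt)$ be the sub-distribution of observed failures in group $l$. Call $t$ *visible* in group $l$ if $\nu_l[t,\infty)>0$. The times in $(0,x_0]$ that are not visible in group $g$ form a $\nu_g$-null interval. By the censoring hypothesis this interval is $F_g$-null, and so it is also $F_m$-null. The same holds with $g$ and $m$ exchanged. Thus the measures $F_g$ and $F_m$ differ on the times visible in both groups.

These times split into finitely many intervals, on each of which the set $\mathcal G$ of groups in which the time is visible is constant. Inside one of them choose $[a,z]$ with $F_g[a,z]\ne F_m[a,z]$, taking $a=z$ in the discrete case. Let $\bar F$ be the average of the $F_l$, $l\in\mathcal G$, with weights proportional to $\pi_l$. Some $k\in\mathcal G$ with $\pi_k>0$ has $F_k[a,z]>\bar F[a,z]$. Put $D=F_k-\bar F$.

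We claim that there are $c>0$ and intervals $J_1,J_2\subset[a,z]$ of positive $F_k$-measure such that

$$
a\le 2s-t\le t\quad\text{and}\quad D[2s-t,\,t]\ge c\qquad\text{for all } s\in J_1,\ t\in J_2. \tag{3}
$$

In the discrete case take $J_1=J_2=\{z\}$. In the continuous case let $y$ be the first time in $[a,z]$ with $D(y)=D(z)$. Since $D(a)<D(z)$,

$$
F_k[x,y]\ge D[x,y]>0\qquad\text{for every }x\in[a,y).
$$

Choose a compact interval $J_1\subset((a+y)/2,\,y)$ with $F_k(J_1)>0$. Then $D[2s-y,y]$ has a positive minimum over $s\in J_1$. By uniform continuity, (3) holds with $J_2=[y-\eta,y]$ for small $\eta>0$.

Now consider the pairs of failures in group $k$ with $T_i\in J_1$ and $T_j\in J_2$. They number $\{\rho+o_P(1)\}n^2$, where $\rho=\pi_k^2\nu_k(J_1)\nu_k(J_2)$ is positive because $z$ is visible in group $k$. With probability tending to one, every group in $\mathcal G$ has a failure at or after $z$. All these groups then enter, and each pair yields a table since $g,m\in\mathcal G$. A group outside $\mathcal G$ almost surely has no failure in $[a,z]$, so its entry can only lower $w$. By (KM1),

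$$
u=F_k(B_{ij})+o_P(1),\qquad w\le\bar F(B_{ij})+o_P(1).
$$

Thus (3) gives $e/n\ge\pi_kc-o_P(1)$. Since $N\le n^2$ and every $S$ is non-negative, (1) yields

$$
Q/n\ge16\rho\,\pi_k^2c^2-o_P(1).
$$

This proves linear growth and, with Step 2, part (a). $\square$

### Proof of part (b)

Here and in the proof of the Proposition we use the standard continuity of the KM map. It follows from integration by parts and the Duhamel equation (Gill and Johansen, 1990).

**(KM2)** The KM curve on $[0,z]$ is a function of the two sub-distribution functions of $(T,\Delta)$. Among laws with $\operatorname{pr}(T\ge z)\ge\eta>0$, this function is Lipschitz in the supremum norm, with a constant depending only on $\eta$. Applied to the law of an independently censored failure time, it returns the failure time distribution.

It suffices to show that $Q^p=o_P(n)$, for then the expected $p$-value, $\operatorname{pr}(Q^p\ge Q)$, tends to zero. Let $H$ be the empirical distribution of all the completed times. Under the full scheme, new group $k$ is a simple random sample of these times, independently censored. By (2), we need only show that its KM curve $\widetilde F_k^p$ is uniformly within $o_P(1)$ of $H$ up to its last failure.

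Given the data and the completed times, the empirical sub-distribution functions of this group have variance at most $1/n_k$ at each point. Being monotone, they are uniformly within $o_P(1)$ of their conditional means. This settles the case in which group $k$ is never censored. Otherwise, all its censoring draws, and hence all its failures, lie almost surely in the interval

$$
R=\{t\ge0:\operatorname{pr}(T\ge t,\Delta=0\mid Y=k)>0\}.
$$

**The tail of $H$.** We first show that for each $\varepsilon\in(0,1)$ there is $z\in R$ with

$$
\limsup_n E\,H\{R\cap(z,\infty)\}\le\varepsilon. \tag{4}
$$

This is trivial if $R$ has a maximum, so let $R=[0,\zeta)$ with $\zeta\le\infty$. The conditional mean of $H$ given the data is the pooled KM estimator; this is the self-consistency identity of Efron (1967). The mass that this estimator gives to $(z,\zeta)$ is at most

$$
\min\{\exp(-\widehat\Lambda[0,z]),\ \widehat\Lambda(z,\zeta)\},
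$$

where $\widehat\Lambda$ is the pooled Nelson–Aalen estimator. Put

$$
\Lambda(dt)=\frac{\sum_l\pi_l\,\nu_l(dt)}{\sum_l\pi_l\operatorname{pr}(T\ge t\mid Y=l)}.
$$

By the law of large numbers, $\widehat\Lambda[0,z]\to\Lambda[0,z]$ in probability for $z<\zeta$. This gives (4) if $\Lambda(R)=\infty$.

Suppose instead that $\Lambda(R)<\infty$. A failure at $t$ adds $1/(1+V)$ to $\widehat\Lambda$, where $V$ counts the other subjects at risk. As $V$ is a sum of independent indicators,

$$
E\frac1{1+V}=\int_0^1E\,x^V\,dx\le\int_0^1\exp\{-(1-x)EV\}\,dx\le\frac1{EV}.
$$

Here $EV\ge\sum_l(n_l-1)\operatorname{pr}(T\ge t\mid Y=l)$. Since all $\pi_l>0$, summing over subjects gives $E\widehat\Lambda(z,\zeta)\le2\Lambda(z,\zeta)$ for large $n$, and (4) follows.

**The permuted curve.** Let $z'$ be the smaller of $z$ and $\inf\{t:H(t)\ge1-\varepsilon\}$, so that $H[z',\infty]\ge\varepsilon$. The chance that a censoring draw is at least $z$ is no less than the proportion of group $k$ censored at or after $z$, which has a positive limit. Hence (KM2) gives

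$$
\sup_{t\le z'}|\widetilde F_k^p(t)-H(t)|=o_P(1).
$$

The remaining set $W=R\cap(z',\infty)$ satisfies $\limsup_n EH(W)\le2\varepsilon$, by (4).

We also have $E\{\widetilde F_k^p(W)\mid H\}\le H(W)$, a finite-population version of an inequality of Mauro (1985). To see this, fix the data, the completed times and the $n_k$ censoring draws. Reveal, in increasing order of completed time, which completed times are matched to which draws. At each atom $t$ of $H$, the subjects at risk are a simple random sample of the times not yet revealed. So the conditional mean of their empirical hazard $\hat\theta_t$ is the hazard $\theta_t$ of $H$. Setting $\hat\theta_t=\theta_t$ when nobody is at risk, we obtain for the conditional expectation

$$
E\,\widetilde F_k^p\{t\}\le E\Big[\hat\theta_t\prod_{s<t}(1-\hat\theta_s)\Big]=\theta_t\prod_{s<t}(1-\theta_s)=H\{t\}.
$$

Altogether, $\limsup_n E\sup_{t\in R}|\widetilde F_k^p(t)-H(t)|\le4\varepsilon$, and $\varepsilon$ is arbitrary. $\square$

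### Proof of the Proposition

Call an observed failure *early* if it lies in $[1,5]$ and *late* if it lies in $[12,13]$. There are no others. Call a pair of late failures *regular* if $h=0$, or if $h=1$, $T_i<12.25$ and $12.5<T_j<12.75$.

**The observed statistic.** Late failures make up a limiting proportion $q/2$ of the sample, so there are at least $\{q^2/64-o_P(1)\}n^2$ regular pairs. With probability tending to one, $\gamma_1,\gamma_2\le13$ and every regular pair yields a table. There are four kinds of pairs.

- If $i$ is late and $j$ is early, then $\max B_{ij}\ge19$ and no table is formed.
- If $i$ is early and $j$ is late, then $B_{ij}\supset[1,5]$, so $F_1(B_{ij})=F_2(B_{ij})$.
- If both are late, then $B_{ij}$ misses $[1,5]$, and again $F_1(B_{ij})=F_2(B_{ij})$.
- If both are early, then $|F_1(B_{ij})-F_2(B_{ij})|\le\varepsilon$. There are at most $\{9\varepsilon^2+o_P(1)\}n^2$ such pairs.

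By (KM1) and the upper bound in (1),

$$
Q/n\le\frac{9\varepsilon^2\cdot2\varepsilon}{q^2/64}+o_P(1)=\frac{1152\,\varepsilon^3}{q^2}+o_P(1). \tag{5}
$$

**A replicate.** The groups share a censoring law. So the pooled KM estimator tends to $(F_1+F_2)/2$ on $[0,14]$, and both estimated censoring laws tend to the law of $C$.

A subject from group $l$ has its completed time in $[12,13]$ if it is a late failure, or if it is censored at 3 and imputed there. The limiting probability of this is

$$
\frac q2+\frac{1-F_l(3)}2\cdot\frac q{1-3\varepsilon/2}
=\begin{cases}q(1-\kappa),&l=1,\\ q(1+\kappa),&l=2,\end{cases}
\qquad\text{where }\kappa=\frac{\varepsilon}{4-6\varepsilon}\ge\frac\varepsilon4 .
$$

Within $[12,13]$, the limiting law of the completed time is that of $12+hU$.

Asymptotically, half of each new group consists of its own original records, and half of imputed records from the other group. In the limit, both halves are independently censored by the law of $C$. By the law of large numbers and (KM2), the two new KM curves converge uniformly on $[0,14]$ to the corresponding equal mixtures. Their masses on $[12,13]$ are $q(1+\kappa/2)$ and $q(1-\kappa/2)$, each distributed as $12+hU$.

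Late failures again have overall limiting proportion $q/2$, so regular pairs again yield at least $\{q^2/64-o_P(1)\}n^2$ tables. The interval of a regular pair contains at least half of the late mass and no other mass. Hence $|u-v|\ge q\varepsilon/8-o_P(1)$ in its table. The groups have equal size, so $e=n(u-v)/4+O(1)$, and the lower bound in (1) gives

$$
Q^p/n\ge\frac{q^2}{64}\Big(\frac{q\varepsilon}8\Big)^2-o_P(1)=\frac{q^4\varepsilon^2}{4096}-o_P(1). \tag{6}
$$

Since $q\to1/2$ as $\varepsilon\to0$, the constant in (6) exceeds the one in (5) for all small $\varepsilon$. The expected $p$-value, $\operatorname{pr}(Q^p\ge Q)$, then tends to 1. Therefore the $p$-value tends to 1 in probability. $\square$
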